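\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}

\title[Uniform random variables and fractional parts]
{Counting better-than-average uniform random variables by fractional parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\renewcommand\P{\operatorname{\mathbb P}}
\newcommand\bU{\overline{U}}
\newcommand\bD{\overline{D}}
\newcommand\indic[1]{\mathbf 1[#1]}
\newcommand\ceil[1]{\lceil#1\rceil}
\newcommand\floor[1]{\lfloor#1\rfloor}
\newcommand{\euler}[2]{\genfrac{\langle}{\rangle}{0pt}{}{#1}{#2}}

\begin{document}

\begin{abstract}
Janson and Smith showed that among $n\ge2$ independent uniform random
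variables on $[0,1]$, the number lying above the sample mean has an Eulerian
distribution. We give a short, self-contained proof. Subtract each variable
from the mean, divide by the sample maximum, and take fractional parts.
The resulting $n$ numbers almost surely add up to the required count, and the
first $n-1$ of them are again independent and uniform. A classical argument
of Stanley then gives the Eulerian numbers.
\end{abstract}

\maketitle

\section{Introduction}\label{Sintro}

Let $n\ge2$, let $U_1,\dots,U_n$ be independent and uniformly distributed on
$[0,1]$, and write $\bU:=(U_1+\dots+U_n)/n$. How many of the variables are
better than average? That is, we ask for the law of
\begin{align}\label{wn}
  W_n:=\#\{i\le n: U_i>\bU\}.
\end{align}
Janson and Smith \cite{JS} gave the answer in terms of the Eulerian numbers,
whose definition is recalled in Section~\ref{Sprel}.

\begin{theorem}[Janson and Smith]\label{T1}
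For all integers $n\ge2$ and $k\ge0$,
\begin{align}\label{t1}
  \P(W_n=k)=\frac1{(n-1)!}\euler{n-1}{k-1}.
\end{align}
\end{theorem}

The purpose of this note is to give a simpler proof. It is classical that the
right-hand side of \eqref{t1} is the law of a sum of $n-1$ independent uniform
variables, rounded up (Lemma~\ref{LS}). We show that $W_n$ \emph{is} such a
rounded sum, with summands that can be read off from the sample. Let
$\{x\}:=x-\floor{x}\in[0,1)$ denote the fractional part of a real number $x$.

\begin{theorem}\label{T2}
With $U_1,\dots,U_n$ as above, let $M:=\max_i U_i$ and
\begin{align}\label{xi}
  X_i:=\Bigl\{\frac{\bU-U_i}{M}\Bigr\},\qquad 1\le i\le n.
\end{align}
Then
\begin{enumerate}
\item[\textup{(i)}] $W_n=\ceil{X_1+\dots+X_{n-1}}$ almost surely;
\item[\textup{(ii)}] $X_1,\dots,X_{n-1}$ are independent and uniform on
$[0,1)$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{Spf}. Part (i) holds because
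deviations from a mean add up to zero. Part (ii) comes from the invariance of
the uniform distribution under shifts modulo 1.

\begin{remark}\label{RJS}
There are two proofs of Theorem~\ref{T1} in \cite{JS}. The first, which is the
simplest earlier proof known to us, compares the distribution functions of
$W_n$ and of a sum of $n-1$ uniform variables. For each $k$, it writes each of
them as the probability of a linear inequality in the gaps between the order
statistics. It then matches the two lists of coefficients by a cyclic
permutation depending on $k$, and uses the exchangeability of the gaps and
Lemma~\ref{LS}. The second proof uses exponential variables and residues.

We take from \cite{JS} the plan of reducing to Lemma~\ref{LS} and the device
of dividing by the maximum; our random choice of an origin on a circle is a
relative of their cyclic permutation. The new step is to write the count as a
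sum of fractional parts. This removes the gaps, the inequalities and the
matching of coefficients. It also treats all $k$ at once, and turns the
identity in distribution in \cite{JS} into an almost sure one.
\end{remark}

\begin{remark}
Locating the sample mean among the order statistics is known in statistics as
Youden's demon problem. See Kuchelmeister \cite[Appendix B.1]{Kuch} for its
history; he attributes a calculation for the uniform distribution to
Dmitrienko and Govindarajulu (1997). Related problems, in which Eulerian
numbers arise from cutting a simplex or a cube by hyperplanes, are treated by
Schmidt and Simion \cite{SS}. We have not seen the full texts of these last
two works, so our comparison of proofs is with \cite{JS} only.
\end{remark}

\section{Preliminaries}\label{Sprel}

A \emph{descent} of a sequence $z_1,\dots,z_m$ is an index $j<m$ with
$z_j>z_{j+1}$. For $m\ge1$ and any integer $k$, the \emph{Eulerian number}
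$\euler mk$ counts the permutations of $1,\dots,m$ with $k$ descents; in
particular, it vanishes unless $0\le k\le m-1$.

We write $\indic{\,\cdot\,}$ for an indicator, and \emph{uniform} without
qualification means uniform on $[0,1)$. A shift modulo 1 merely interchanges
two subintervals of $[0,1)$. Hence,
\begin{align}\label{shift}
  \text{if $V$ is uniform and $a$ is a constant, then $\{V+a\}$ is uniform.}
\end{align}

The next lemma goes back in essence to Laplace. To keep the note
self-contained we include its proof, which is due to Stanley \cite{Stanley};
see also \cite[\S2.1]{LP}.

\begin{lemma}\label{LS}
If $m\ge1$ and $X_1,\dots,X_m$ are independent and uniform, then, for every
integer $k$,
\begin{align}
  \P\bigl(\ceil{X_1+\dots+X_m}=k\bigr)=\frac1{m!}\euler m{k-1}.
\end{align}
\end{lemma}

\begin{proof}
Let $Z_j:=\{X_1+\dots+X_j\}$. By \eqref{shift}, $Z_j$ is uniform given
$X_1,\dots,X_{j-1}$. Thus $Z_1,\dots,Z_m$ are independent and uniform, and
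their $m!$ relative orders are equally likely. Adding $X_{j+1}$ raises the
integer part of the partial sum by 1 if $Z_{j+1}<Z_j$, and otherwise leaves it
unchanged. So $\floor{X_1+\dots+X_m}$ is the number of descents of
$Z_1,\dots,Z_m$, and the ceiling is almost surely (a.s.) one more.
\end{proof}

\section{Proofs}\label{Spf}

We begin with an identity that involves no randomness.

\begin{lemma}\label{Lcount}
If $D_1,\dots,D_n\in[0,1)$ have mean $\bD$, then
\begin{align}\label{count}
  \#\{i\le n:D_i<\bD\}
  =\sum_{i=1}^n\{D_i-\bD\}
  =\biggl\lceil\,\sum_{i=1}^{n-1}\{D_i-\bD\}\biggr\rceil.
\end{align}
\end{lemma}

\begin{proof}
Since $|D_i-\bD|<1$, we have $\{D_i-\bD\}=D_i-\bD+\indic{D_i<\bD}$. Summing
over $i$ gives the first equality. The second holds because the full sum is an
integer and its last term lies in $[0,1)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
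Let $D_i:=1-U_i/M$, which a.s.\ lies in $[0,1)$. Then
$D_i-\bD=(\bU-U_i)/M$, so $X_i=\{D_i-\bD\}$, and Lemma~\ref{Lcount} gives
Theorem~\ref{T2}(i).

The index $I$ of the largest $U_i$ is uniform on $\{1,\dots,n\}$. Given $I$
and $M$, the other $U_i$ are independent and uniform on $[0,M]$. Thus, given
$I$, we have $D_I=0$, while the other $D_i$ are independent and uniform.
By \eqref{shift}, we get the same law by placing $n$ independent uniform
points on a circle and choosing one of them at random as the origin.
(Condition on the index and position of the chosen point.)
In proving (ii), we may therefore assume that
\begin{align}\label{circle}
  D_i=\{V_i-V_I\}=V_i-V_I+\indic{V_i<V_I},
\end{align}
where $V_1,\dots,V_n$ are uniform and $V_1,\dots,V_n,I$ are independent.
Let $R:=\#\{i:V_i<V_I\}$. Subtracting from \eqref{circle} its average over
$i$, we see that $V_I$ cancels and
\begin{align}\label{xt}
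  X_i=\{V_i-T\},
  \qquad\text{where}\quad
  T:=\Bigl\{\frac{V_1+\dots+V_{n-1}}n+\frac{V_n+R}n\Bigr\}.
\end{align}

Given $V_1,\dots,V_n$, which are a.s.\ distinct, the rank $R$ of the randomly
chosen point is uniform on $\{0,\dots,n-1\}$. Hence, given
$V_1,\dots,V_{n-1}$, the variable $V_n+R$ is uniform on $[0,n)$, and so $T$ is
uniform by \eqref{shift}. In particular, $T$ is independent of
$(V_1,\dots,V_{n-1})$. Conditioning on $T$ in \eqref{xt} and using
\eqref{shift} once more, we obtain Theorem~\ref{T2}(ii).

Theorem~\ref{T1} now follows from Lemma~\ref{LS} with $m=n-1$.
\end{proof}

\begin{example}
For the sample $(0.1,\,0.8,\,0.2,\,0.5)$ we have $\bU=0.4$, $M=0.8$ and
$W_4=2$. Here $(X_1,\dots,X_4)=(\frac38,\frac48,\frac28,\frac78)$, with sum 2.
The proof of Lemma~\ref{LS} gives $(Z_1,Z_2,Z_3)=(\frac38,\frac78,\frac18)$,
and thus the permutation $231$, which has $W_4-1=1$ descent.
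\end{example}

Theorem~\ref{T2}(ii) can also be seen by cutting up a polytope and
reassembling the pieces into a cube. This is not needed above, but it gives a
picture of the variables \eqref{xi}.

\begin{proof}[Alternative proof of Theorem \ref{T2}\textup{(ii)}]
Let $H$ be the hyperplane $y_1+\dots+y_n=0$ in $\mathbb R^n$, with volume
measured in the coordinates $y_1,\dots,y_{n-1}$. (This is a constant multiple
of Euclidean volume.) Let $Y_i:=(\bU-U_i)/M$ and
\begin{align}
  Q:=\bigl\{y\in H:\max_i y_i-\min_i y_i<1\bigr\}.
\end{align}
Given that $U_j=M$, the differences $Y_i-Y_j=1-U_i/M$, $i\ne j$, are
independent and uniform. These differences are linear coordinates on $H$, so
$Y=(Y_1,\dots,Y_n)$ is then uniformly distributed on the part of $Q$ where
$y_j$ is the smallest coordinate. The $n$ parts are congruent, equally likely,
and overlap in null sets. Thus $Y$ is uniformly distributed on $Q$.

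All coordinates of a point of $Q$ lie in $(-1,1)$. Hence the map
$y\mapsto(\{y_1\},\dots,\{y_{n-1}\})$ from $Q$ to $[0,1)^{n-1}$ is a
translation on each of the finitely many pieces determined by the signs of the
coordinates. It suffices to show that almost every point of the cube has
exactly one preimage, for then the map preserves volume.

Given $x_1,\dots,x_{n-1}\in[0,1)$, choose $x_n\in[0,1)$ so that
$k:=x_1+\dots+x_n$ is an integer. A preimage must arise by subtracting 1 from
exactly $k$ of $x_1,\dots,x_n$. Since $x_i-(x_j-1)<1$ is equivalent to
$x_i<x_j$, the result lies in $Q$ if and only if every chosen $x_j$ exceeds
every unchosen $x_i$. Outside finitely many hyperplanes, $x_1,\dots,x_n$ are
distinct, and then exactly one choice works: the $k$ largest.
\end{proof}

\begin{remark}
The geometry in the alternative proof is classical. The closure of $Q$ is the
Voronoi cell of the root lattice $A_{n-1}=H\cap\mathbb Z^n$, see
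\cite[Chapter 21]{CS}, and its division into $n$ congruent parallelepipeds is
described in \cite[Lemma 5]{Kim}. Choosing the $k$ largest fractional parts is
essentially the usual rule for finding the nearest point of this lattice
\cite[Chapter 20]{CS}, familiar in elections as the method of largest
remainders.
\end{remark}

\end{document}
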